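# An optimal Newton-type method with feasible inexact projections for monotone constrained generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many derivative evaluations and feasible inexact projections are needed to solve a monotone generalized equation $f(x)+F(x)\ni0$ under a convex constraint $x\in C$. We assume that $f'$ is $L$-Lipschitz, that a solution lies within distance $R$ of the starting point, and that partially linearized subproblems not involving $C$ can be solved exactly. We give a Newton-type method that returns a point with residual at most $\varepsilon$ and a feasible point within distance $\delta\le R$ of it. It uses $O(1+(LR^3/(\varepsilon\delta))^{2/5})$ evaluations of $f$ and $f'$, and $O(R/\delta+\vartheta/\delta^2)$ projections with tolerance $\vartheta$. The first count does not depend on $\vartheta$. For small $\delta$ and $\varepsilon$, and in unrestricted dimension, no deterministic method improves either count by more than a constant factor, even if the other operation is free. A single linear minimization over a compact set is an inexact projection. We thus obtain a conditional gradient method for globally monotone, smooth variational inequalities that is optimal, in the same sense, in both evaluations and linear minimizations. The results extend to derivatives of any order.

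**Keywords** Constrained generalized equations · Newton's method · Feasible inexact projection · Conditional gradient method · Monotone operator · Oracle complexity

**Mathematics Subject Classification** 65K15 · 49M15 · 90C60

## 1 Introduction

Generalized equations [20] provide a common model for nonlinear systems, complementarity problems and variational inequalities. We consider the constrained problem of finding $x\in\mathbb R^n$ such that

$$x\in C,\qquad f(x)+F(x)\ni0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is smooth and monotone, $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, and $C$ is closed and convex. The monotone cases of the constrained and split variational inequality problems of [3] have this form.

De Oliveira, Ferreira and Silva [7], building on [8], proposed to solve (1) by alternating Josephy's Newton step [12] with a *feasible inexact projection* onto $C$. Their motivation was that an exact projection may be expensive, whereas an inexact one can be obtained from linear minimizations over $C$. Without monotonicity, but under metric regularity, they proved that a locally convergent sequence exists. Their bound on its rate deteriorates with the projection tolerance, and the cost of the projections is not counted. This leaves open the question behind the method: how much of the speed of Newton's method must be given up in exchange for cheap projections?

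We show that, for monotone problems and in terms of worst-case evaluations, none of it must be given up. Let $f^{(p-1)}$ be $L$-Lipschitz, so that $p=2$ is the Newton case, and let a solution lie within distance $R$ of the starting point. For residual $\varepsilon$, infeasibility $\delta\le R$ and any projection tolerance $\vartheta\ge0$, our method uses

$$O\Big(1+\Big(\frac{LR^{p+1}}{\varepsilon\delta}\Big)^{\frac2{3p-1}}\Big)\ \text{evaluations}\qquad\text{and}\qquad O\Big(\frac R\delta+\frac\vartheta{\delta^2}\Big)\ \text{inexact projections}. \tag{2}$$

No regularity condition or constraint qualification is needed. Subproblems involving only $F$ and a Taylor model of $f$ are assumed to be solved exactly. For small $\delta$ and $\varepsilon$ (with $\varepsilon/(L\delta)$ also small if $p=1$), each count is optimal among deterministic methods in unrestricted dimension.

Thus $\vartheta\asymp\delta R$ is the threshold up to which inexactness is free. At the other extreme, one linear minimization over a set of diameter $D$ is a projection with $\vartheta=D^2$, and (2) gives the optimal number $O(D^2/\delta^2)$ of linear minimizations.

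Two lines of earlier work are closest to ours. The first concerns high-order methods for monotone inclusions. Monteiro and Svaiter [17] proved global bounds for a Newton-type method. Chen et al. gave a lower bound with exponent $2/(3p-1)$ for a class of tensor methods [4] and an acceleration by Halpern's iteration [5]. That exponent was then attained, in some cases up to logarithmic factors, in [11,23,24], by adding a prediction of the next iterate. In these methods the feasible set, or the set-valued term, is available in full inside every subproblem.

The second line concerns linear minimization oracles. Lan and Zhou [15] attained the optimal numbers of gradients and linear minimizations together in smooth convex minimization. For monotone variational inequalities, the first-order methods of [9,13] use $O(\gamma^{-2})$ linear minimizations to reduce the weak gap $\max_{z\in C}\langle f(z),x-z\rangle$ to $\gamma$. For globally monotone $f$, with $f$ and $f'$ Lipschitz, we obtain the same order for the strong gap $\max_{z\in C}\langle f(x),x-z\rangle$ with only $O(\gamma^{-2/5})$ evaluations. To our knowledge, the corresponding strong-gap result is new even for $p=1$.

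The difficulty in joining the two lines is that the optimal evaluation count relies on very accurate predictions of the iterates, while coarse projections perturb them. We therefore use two sequences. The projections act on the first, which moves by about $R/\sqrt K$ in each of $K$ iterations. The mapping $f+F$ is used at its running average, which is predictable to within about $R/K^{3/2}$. Lemma 2, an analogue for monotone operators of Cutkosky's conversion [6], links the two. We also borrow the error analysis of the hybrid proximal extragradient method [16], ball-constrained subproblems [2], and nested loops from sliding methods [15,19].

Section 2 collects notation and two lemmas. Section 3 presents the method and the main theorems, which are proved in Sects. 3.1 and 3.2. Section 4 treats linear minimization oracles and variational inequalities, and Sect. 5 contains final comments.

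## 2 Notation and auxiliary results

Norms are Euclidean norms or the induced operator norms. We write $B_s[z]$ for a closed ball, $d(z,S)$ for the distance to a set, $P_C$ for the exact projection and $N_C$ for the normal cone mapping. The integer $p\ge1$ is fixed. An *evaluation* of a mapping returns its value and its derivatives up to order $p-1$ at one point. The symbols $\kappa_p$ and $c_p$ denote large and small positive constants that depend only on $p$ and may change between statements.

We use the following facts about a maximal monotone mapping $M$; see [22, Chap. 12].

- The values of $M$ are closed, and $\operatorname{cl}\operatorname{dom}M$ is convex.
- If $M$ is strongly monotone or has bounded domain, then it has a zero.
- If $\varphi$ is continuous and monotone on the whole space, then $\varphi+M$ is maximal monotone.
- If $\varphi$ is continuous and monotone on a closed ball $B$ whose interior meets $\operatorname{dom}M$, then $\varphi+M+N_B$ is maximal monotone.

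For a monotone $G:\mathbb R^d\to\mathbb R^d$ and $\omega\ge0$, the *enlargement* [1] of $G$ is

$$G^\omega(w):=\{h:\ \langle h-G(z),w-z\rangle\ge-\omega\ \ \forall z\in\mathbb R^d\}.$$

The first lemma is known; compare [16].

**Lemma 1** *If $G$ is $\Lambda$-Lipschitz with $\Lambda>0$ and $h\in G^\omega(w)$, then $\|h-G(w)\|\le2\sqrt{\Lambda\omega}$.*

*Proof* Put $\zeta=h-G(w)$ and $z=w+\zeta/(2\Lambda)$. Then $-\omega\le\langle\zeta,w-z\rangle+\Lambda\|w-z\|^2=-\|\zeta\|^2/(4\Lambda)$. □

**Lemma 2** *Let $A$ be monotone, $0=b_0<b_1<\cdots$, and $\lambda_j=b_j-b_{j-1}$. Let $w_j=(b_{j-1}w_{j-1}+\lambda_jz_j)/b_j$ and $a_j\in A(w_j)$ for $j\ge1$, and set $a_0=0$. Then, for all $k$ and $z$,*

$$b_k\langle a_k,w_k-z\rangle\le\sum_{j=1}^k\langle b_ja_j-b_{j-1}a_{j-1},z_j-z\rangle.$$

*Proof* We have $b_j(z_j-w_j)=b_{j-1}(z_j-w_{j-1})$. Hence the $j$th summand exceeds $b_j\langle a_j,w_j-z\rangle-b_{j-1}\langle a_{j-1},w_{j-1}-z\rangle$ by

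$$b_{j-1}\langle a_j-a_{j-1},z_j-w_{j-1}\rangle=\frac{b_{j-1}b_j}{\lambda_j}\langle a_j-a_{j-1},w_j-w_{j-1}\rangle\ge0.$$

Summing over $j$ gives the claim. □

## 3 Proposed method and its complexity analysis

We first specify the access to $C$ and the accuracy sought.

**Definition 1** For $\vartheta\ge0$, a *$\vartheta$-projection* of $y$ onto $C$ is a point $x\in C$ such that $\langle y-x,z-x\rangle\le\vartheta$ for all $z\in C$.

This is the feasible inexact projection of [7, Definition 2], where the tolerance is written as $\theta\|y-\tilde x\|^2$ for a reference point $\tilde x\in C$. The oracle may return any such point.

**Definition 2** A *$(\delta,\varepsilon)$-solution* of (1) is a pair $(x,y)$ such that

$$x\in C,\qquad\|x-y\|\le\delta,\qquad d(0,f(y)+F(y))\le\varepsilon.$$

Two points are used because the residual of a set-valued mapping is discontinuous. We work under the following assumptions, with known $L,R>0$.

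- **(A1)** $F$ is maximal monotone, $f$ is monotone on $\mathbb R^n$, and $f^{(p-1)}$ is $L$-Lipschitz on $\mathbb R^n$.
- **(A2)** $C$ is closed and convex, $x_0\in C$ is given, and (1) has a solution $x_*$ with $\|x_0-x_*\|\le R$.

The constraint enters through the saddle operator of an augmented Lagrangian; compare [21]. For $t\ge1$, $w=(y,u)\in\mathbb R^{2n}$ and $x\in\mathbb R^n$, define

$$\Gamma_t(w,x):=\Big(u+\frac{y-x}t,\ x-y\Big),\qquad G_t(w):=\Gamma_t(w,P_C(y+tu)).$$

Note that $\Gamma_t$ is linear, and that $G_t(y,u)=(u,0)$ whenever $u\in N_C(y)$.

**Lemma 3** *The mapping $G_t$ is monotone and $3t$-Lipschitz. If $x$ is a $\vartheta$-projection of $y+tu$, then $\Gamma_t(w,x)\in G_t^{\vartheta/t}(w)$.*

*Proof* With $\nu=y+tu-x$, direct calculation gives

$$\Gamma_t(w,x)=(\nu/t,\ tu-\nu),\qquad t\langle\Gamma_t(w,x),w\rangle=\langle\nu,x\rangle+\|x-y\|^2. \tag{3}$$

Let $\tilde w=(\tilde y,\tilde u)$, $\tilde x=P_C(\tilde y+t\tilde u)$ and $\tilde\nu=\tilde y+t\tilde u-\tilde x$. Applying (3) to $(w-\tilde w,x-\tilde x)$ yields

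$$t\langle\Gamma_t(w,x)-G_t(\tilde w),w-\tilde w\rangle\ge\langle\nu-\tilde\nu,x-\tilde x\rangle\ge-\vartheta.$$

This proves the inclusion and, for $\vartheta=0$, monotonicity. Since $I-P_C$ is nonexpansive, $\nu$ is a $\sqrt2\,t$-Lipschitz function of $w$ when the projection is exact. The first identity in (3) then gives the Lipschitz constant $2t+t$. □

The method rests on a procedure for inclusions

$$M(w)+g(w)+G(w)\ni0 \tag{4}$$

that have a solution $w_*$ with $\|w_0-w_*\|\le R$. The three terms are as follows.

- $M$ is maximal monotone and known.
- $g$ is monotone, $g^{(p-1)}$ is $L_g$-Lipschitz, and $g$ is accessed by evaluations.
- $G$ is monotone and $\Lambda$-Lipschitz. A *query* at $w$ returns some element of $G^\omega(w)$.

We call $g$ or $G$ *absent* if it is known to be zero; otherwise its constant $L_g$ or $\Lambda$ is positive. Given $r>0$, the procedure seeks a pair $(w,h)$ with

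$$h\in G^{rR}(w),\qquad d(-h,\,g(w)+M(w))\le r. \tag{5}$$

**Procedure** $\mathrm{Avg}(M,g,G,w_0,R,r)$

**Step 0.** If $g$ and $G$ are both absent, return $(w,0)$, where $w$ is a zero of $M$. Otherwise, set

$$K_g=\Big\lceil\Big(\frac{30p^pL_gR^p}r\Big)^{\frac2{3p-1}}\Big\rceil,\qquad K_G=\Big\lceil\frac{300p\Lambda R}r\Big\rceil,$$

using the value $+\infty$ for an absent term. Set $K=\min\{K_g,K_G\}$, $z_0=w_0$, $k=1$, and

$$s=\frac R{\sqrt K},\qquad b_j=\frac{3R}r\Big(\frac jK\Big)^p,\qquad\lambda_j=b_j-b_{j-1},\qquad\tau_j=\frac{\lambda_j}{b_j}.$$

**Step 1.** Define $\pi_k(z)=(1-\tau_k)w_{k-1}+\tau_kz$ and

$$g_k(z)=b_kg(\pi_k(z)),\qquad M_k(z)=b_kM(\pi_k(z))+z-w_0+\sum_{j=1}^{k-1}\lambda_jh_j.$$

Let $\hat z$ be the point of $\operatorname{cl}\operatorname{dom}M_k$ nearest to $z_{k-1}$.

**Step 2** (trial step). Let $B=B_s[\hat z]$.

- (a) If $K=K_g$, evaluate $g$ at $\pi_k(\hat z)$ and form the Taylor polynomial $m$ of $g_k$ at $\hat z$ of degree $p-1$. Let $(z,\lambda_kh)$ be the output of $\mathrm{Avg}(m+M_k+N_B,\,0,\,\lambda_kG,\,\hat z,\,s,\,s/25)$.
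- (b) Otherwise, query $\hat h\in G^\omega(\hat z)$. Let $(z,0)$ be the output of $\mathrm{Avg}(\lambda_k\hat h+M_k+N_B,\,g_k,\,0,\,\hat z,\,s,\,s/25)$, and query $h\in G^\omega(z)$.

**Step 3.** If $\|z-\hat z\|=s$, set $\hat z\leftarrow z$ and go to Step 2. Otherwise, set $(z_k,h_k)=(z,h)$ and $w_k=\pi_k(z_k)$.

**Step 4.** If $k<K$, increase $k$ by one and go to Step 1. Otherwise, return $(w_K,\bar h)=b_K^{-1}\sum_{j=1}^K\lambda_j(z_j,h_j)$.

In the inner calls, $g_k$ has the constant $L_k:=b_k\tau_k^pL_g$, and $\lambda_kG$ has the constants $\lambda_k\Lambda$ and $\lambda_k\omega$. Absent terms stay absent, so there are at most two nested loops.

**Averaged Newton-InexP method**

**Step 0.** Given $\delta,\varepsilon,\vartheta$, set $\eta=4R/\varepsilon$ and $t=\max\{1,(75p)^2\vartheta/(\delta R)\}$.

**Step 1.** Let $M(y,u)=\eta F(y)\times\{0\}$ and $g(y,u)=(\eta f(y),0)$. Run $\mathrm{Avg}(M,g,G_t,(x_0,0),R,\delta)$ with $L_g=\eta L$, $\Lambda=3t$ and $\omega=\vartheta/t$. Answer each query by one $\vartheta$-projection, as in Lemma 3.

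**Step 2.** If the output is $((y,u),(h',h''))$, return $(x,y)$ with $x=y+h''$.

**Remark 1** For $p=2$, each inclusion solved exactly is a partially linearized generalized equation with a proximal term and two ball constraints. It does not involve $C$. Each such solve follows a new oracle call, so their number is at most the sum of the two counts in (2). As usual in oracle complexity, computations with known data are not charged. The output $x$ is feasible, but $f$ may be evaluated outside $C$.

We can now state the two main results.

**Theorem 1** *Assume (A1) and (A2), and let $\vartheta\ge0$, $\varepsilon>0$ and $0<\delta\le R$. The averaged Newton-InexP method returns a $(\delta,\varepsilon)$-solution of (1). It uses at most*

$$\kappa_p\Big(1+\Big(\frac{LR^{p+1}}{\varepsilon\delta}\Big)^{\frac2{3p-1}}\Big)$$

*evaluations of $f$ and at most $\kappa_p(R/\delta+\vartheta/\delta^2)$ $\vartheta$-projections.*

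**Theorem 2** *There is $c_p>0$ with the following property. Let $\vartheta\ge0$, $0<\delta\le R/100$ and $0<\varepsilon\le c_pLR^p$. If $p=1$, let also $\varepsilon\le c_pL\delta$. Suppose that a deterministic method returns a $(\delta,\varepsilon)$-solution for every problem satisfying (A1) and (A2) with $F\equiv\{0\}$, in every dimension and for every $\vartheta$-projection oracle. Then, in the worst case:*

*(i) it uses at least $c_p(LR^{p+1}/(\varepsilon\delta))^{2/(3p-1)}$ evaluations, even if $C$ is known;*

*(ii) it uses at least $c_p(R/\delta+\vartheta/\delta^2)$ $\vartheta$-projections, even if $f$ is known and linear.*

We prepare the proof of Theorem 1 by analyzing Avg when at least one of $g,G$ is present. A trial step is called *valid* if

$$\lambda_kh\in(\lambda_kG)^{s^2/25}(z),\qquad d(-\lambda_kh,\ g_k(z)+M_k(z)+N_B(z))\le s/5. \tag{6}$$

A valid step has $z\in B\cap\operatorname{dom}M_k$, so the centers $\hat z$ remain in $\operatorname{cl}\operatorname{dom}M_k$. Let $z_k^+$ be the unique zero of the maximal, $1$-strongly monotone mapping $g_k+M_k+\lambda_kG$.

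**Lemma 4** *If all trial steps are valid, then iteration $k$ contains at most $2+\|z_{k-1}-z_k^+\|^2/s^2$ of them, and $\|z_k-z_k^+\|\le2s/5$.*

*Proof* By (6), there are $\xi\in g_k(z)+M_k(z)$ and $\alpha\ge0$ such that $\|\xi+\lambda_kh+\alpha(z-\hat z)\|\le s/5$, where $\alpha=0$ unless $\|z-\hat z\|=s$. Put $\sigma=\|z-z_k^+\|$. Strong monotonicity and the first part of (6) give

$$\langle\xi+\lambda_kG(z_k^+),z-z_k^+\rangle\ge\sigma^2,\qquad\lambda_k\langle h-G(z_k^+),z-z_k^+\rangle\ge-s^2/25.$$

Adding these inequalities, we obtain

$$\alpha\langle\hat z-z,z-z_k^+\rangle\ge\sigma^2-s\sigma/5-s^2/25.$$

The right-hand side is positive when $\sigma>2s/5$. Therefore every trial step satisfies one of the following:

$$\sigma\le2s/5,\qquad\text{or}\qquad\|z-\hat z\|=s\ \text{ and }\ \sigma^2\le\|\hat z-z_k^+\|^2-s^2.$$

An accepted step satisfies the first alternative. If a rejected step satisfies it, the next center is within $2s/5$ of $z_k^+$. The second alternative is then impossible, so the next step has length at most $4s/5$ and is accepted.

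Thus every step except possibly the last two decreases $\|\hat z-z_k^+\|^2$ by at least $s^2$. Initially this quantity is at most $\|z_{k-1}-z_k^+\|^2$, because $z_k^+\in\operatorname{dom}M_k$. □

**Lemma 5** *If all trial steps are valid, then there are at most $5K$ of them. The output satisfies (5), and $\|w_K-w_*\|\le2R$.*

*Proof* An accepted point is interior to $B$. By (6), there is $a_k\in(g+M)(w_k)$ such that

$$q_k:=w_0-b_ka_k-\sum_{j=1}^k\lambda_jh_j\qquad\text{satisfies}\qquad\|z_k-q_k\|\le s/5.$$

Set $q_0=w_0$. Then $q_{j-1}-q_j=b_ja_j-b_{j-1}a_{j-1}+\lambda_jh_j$, and

$$2\langle q_{j-1}-q_j,z_j-z\rangle=\|q_{j-1}-z\|^2-\|q_j-z\|^2+\|z_j-q_j\|^2-\|z_j-q_{j-1}\|^2.$$

Sum over $j\le k$, and use Lemma 2 and $Ks^2=R^2$. For every $z$, this gives

$$\begin{aligned}b_k\langle a_k,w_k-z\rangle&+\sum_{j\le k}\lambda_j\langle h_j,z_j-z\rangle+\tfrac12\|q_k-z\|^2+\tfrac12\sum_{j\le k}\|z_j-q_{j-1}\|^2\\&\le\tfrac12\|w_0-z\|^2+R^2/50.\end{aligned} \tag{7}$$

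Since $b_kw_k=\sum_{j\le k}\lambda_jz_j$, the first part of (6) gives

$$\sum_{j\le k}\lambda_j\langle h_j,z_j-z\rangle\ge b_k\langle G(z),w_k-z\rangle-R^2/25. \tag{8}$$

Take $z=w_*$. Monotonicity of $g+M$ implies $\langle a_k+G(w_*),w_k-w_*\rangle\ge0$. Hence (7) and (8) yield

$$\|q_k-w_*\|^2+\sum_{j\le k}\|z_j-q_{j-1}\|^2\le\tfrac{28}{25}R^2. \tag{9}$$

It follows that every $z_k$, and therefore $w_K$, lies within $1.3R$ of $w_*$. Moreover,

$$\|a_K+\bar h\|=\|w_0-q_K\|/b_K\le3R/b_K=r.$$

Next, apply (8) at an arbitrary $z$, and then (7) at $w_K$:

$$b_K\langle\bar h-G(z),w_K-z\rangle\ge-\sum_{j\le K}\lambda_j\langle h_j,z_j-w_K\rangle-\frac{R^2}{25}\ge-\frac{(2.3R)^2}2-\frac{3R^2}{50}\ge-3R^2.$$

Thus $\bar h\in G^{rR}(w_K)$, and (5) holds.

Finally, Lemma 4 gives $\|z_{k-1}-z_k^+\|\le3s/5+\|z_k-q_{k-1}\|$. By that lemma and (9), the number of trial steps is at most $(2+\frac{18}{25}+\frac{56}{25})K\le5K$. □

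**Lemma 6** *Suppose that $i\in\{1,2\}$ of the terms $g,G$ are present and that $\omega\le rR/(75p)^i$. Then Avg is well defined, and its output $(w,h)$ satisfies (5) and $\|w-w_*\|\le2R$. It uses at most $1900pK_g$ evaluations and $3800pK_G$ queries. If $G$ is present, then $(w,h)$ is a convex combination of pairs consisting of a query point and its answer.*

*Proof* We have $\tau_k\le p/k$. Hence $\lambda_k\le3pR/(rK)$ and $L_k\le3p^pL_gR/(rK^p)$, and so

$$L_ks^{p-1}\le\frac1{10}\Big(\frac{K_g}K\Big)^{\frac{3p-1}2},\qquad\lambda_k\Lambda\le\frac{K_G}{100K},\qquad\lambda_k\omega\le\frac{s^2}{25(75p)^{i-1}}. \tag{10}$$

We argue by induction on $i$. A call with both terms absent satisfies (5) exactly. The last inequality in (10) is the tolerance condition for the inner calls. Let us check that these calls are legitimate and produce valid steps.

In case (a), $g_k-m$ vanishes at $\hat z$. By Taylor's theorem and (10), it is $\frac1{10}$-Lipschitz on $B$, so $m+I$ is monotone on $B$. The mapping $M_k-I$ is maximal monotone and its domain meets the interior of $B$. Therefore $m+M_k+N_B$ is maximal monotone. Its sum with $\lambda_kG$ has a zero, which lies in $B$. The inner call thus gives the first part of (6) and a residual of at most $s/25$. Replacing $m$ by $g_k$ adds at most $s/10$, so the step is valid.

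In case (b), the inner problem is likewise maximal monotone and has a zero in $B$. The first part of (6) follows from (10). Lemma 1 and (10), with $K=K_G$, give

$$\lambda_k\|h-\hat h\|\le\lambda_k\Lambda s+4\sqrt{\lambda_k\Lambda}\sqrt{\lambda_k\omega}\le\frac s{100}+\frac{2s}{25}.$$

Adding the inner residual $s/25$ shows that the step is valid.

Lemma 5 now proves the claims on accuracy. If $G$ is present, each $(z_j,h_j)$ is a query–answer pair or, by induction, a convex combination of such pairs. Hence so is the output.

It remains to count the calls. For $i=1$, there are at most $5K_g$ evaluations or at most $10K_G$ queries. For $i=2$, these bounds hold for the term treated in the outer loop, which makes at most $5K$ inner calls. In case (a), an inner call has

$$\lceil7500p\lambda_k\Lambda\rceil\le76pK_G/K$$

iterations. In case (b), it has

$$\big\lceil(750p^pL_ks^{p-1})^{2/(3p-1)}\big\rceil\le76pK_g/K$$

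iterations, where we used $(75p^p)^{2/(3p-1)}\le75p$. Applying the bounds for $i=1$ and multiplying by $5K$ completes the proof. □

### 3.1 Proof of Theorem 1

*Proof* The point $w_*=(x_*,0)$ solves (4) and lies within $R$ of $(x_0,0)$. The choice of $t$ gives $\omega\le\delta R/(75p)^2$, so Lemmas 3 and 6 apply.

Since $\Gamma_t$ is linear, the last assertion of Lemma 6 shows that $(h',h'')=\Gamma_t((y,u),x)$, where $x$ is a convex combination of the computed projections. In particular, $x=y+h''\in C$. By (5), some $v\in f(y)+F(y)$ satisfies

$$\|\eta v+u+(y-x)/t\|\le\delta,\qquad\|x-y\|\le\delta.$$

As $\|u\|\le2R$, we get $\eta\|v\|\le2\delta+2R\le4R$, that is, $\|v\|\le\varepsilon$. The counts follow from Lemma 6, because

$$K_g=\Big\lceil\Big(\frac{120p^pLR^{p+1}}{\varepsilon\delta}\Big)^{\frac2{3p-1}}\Big\rceil,\qquad K_G=\Big\lceil900p\max\Big\{\frac R\delta,\frac{(75p)^2\vartheta}{\delta^2}\Big\}\Big\rceil.\qquad\square$$

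### 3.2 Proof of Theorem 2

We use resisting oracles in the manner of [18]. Lemma 7 gives a chain with the exponent found in [4]. Lemma 8(ii) adapts the simplex examples of [10,14].

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\psi(\xi)=\int_0^\xi\chi$. Given an integer $K\ge1$, a number $\rho>0$ and orthonormal vectors $e_1,\dots,e_{2K}\in\mathbb R^{3K}$, set $\sigma=1/(8K)$, $\ell=\rho/\sqrt{2K}$ and

$$H(x):=\frac{x-\ell e_1}\sigma-(1-\sigma)\ell\sum_{i=2}^{2K}\psi\Big(\frac{\langle e_{i-1},x\rangle}{\sigma\ell}\Big)e_i,\qquad\bar e:=\frac1{\sqrt K}\sum_{i>K}e_i.$$

**Lemma 7** *The mapping $H$ is $1$-strongly monotone and $16K$-Lipschitz, and $\|H^{(p)}\|\le\kappa_pK^{(3p-1)/2}\rho^{1-p}$. Its zero $\bar x$ satisfies $\|\bar x\|\le\rho$ and $\langle\bar e,\bar x\rangle\ge\rho/3$.*

*Moreover, consider a deterministic procedure that evaluates $H$ and $\chi(3\langle\bar e,\cdot\rangle/\rho)$ at fewer than $K$ points and then returns a point. The vectors $e_i$ can be chosen so that this point is orthogonal to $\bar e$.*

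*Proof* Since $0\le\psi'\le1$, the mapping $I-\sigma H$ is $(1-\sigma)$-Lipschitz. This gives the first two properties, and the derivative bound for $p=1$. For $p\ge2$, orthonormality gives $\|H^{(p)}\|\le\sigma^{-p}\ell^{1-p}\sup|\psi^{(p)}|$, as required.

The zero is $\bar x=\sum_i\xi_ie_i$, where $\xi_1=\ell$ and $\xi_i=(1-\sigma)\sigma\ell\,\psi(\xi_{i-1}/(\sigma\ell))$. For $\xi\ge0$ we have $\max\{0,\xi-1\}\le\psi(\xi)\le\xi$, so $\xi_{i-1}-2\sigma\ell\le\xi_i\le\xi_{i-1}$. Thus $\ell/2\le\xi_i\le\ell$ for all $i$, which gives both estimates for $\bar x$.

By adding dummy evaluations, regard the output as the last of $K$ points $x^1,\dots,x^K$. When $x^j$ is announced, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $x^1,\dots,x^j$. At the end, complete the orthonormal family with vectors orthogonal to all the $x^j$. Then $\langle e_i,x^j\rangle=0$ for $i\ge j$. Both $\psi$ and $\chi$ vanish to infinite order at $0$, so the answer at $x^j$ depends only on $e_1,\dots,e_j$. The construction is therefore consistent. □

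In the next lemma, points of $\mathbb R^m\times\mathbb R^m$ are written $x=(x',x'')$.

**Lemma 8** *Let $K\ge1$, $m=3K+4$ and $0<\rho\le\Delta$. Consider a deterministic procedure that receives a point $x_0\in C\subset\mathbb R^m\times\mathbb R^m$, makes $K$ calls to an oracle for $C$, and returns a point $x$. There are a compact convex set $C$ and points $x_0,x_*\in C$, with $x_*''=0$ and $\|x_0-x_*\|\le2\rho$, such that:*

*(i) if the calls are exact projections, then $\operatorname{diam}C\le2\rho$, and either $x\notin C$ or $\|x''\|\ge\rho/(2K+4)$;*

*(ii) if the calls are linear minimizations, with a suitable rule for ties, then $\operatorname{diam}C\le2\Delta$, and either $x\notin C$ or $\|x''\|\ge\frac12\min\{\rho,\Delta/\sqrt K\}$.*

*Proof* (i) For orthonormal $e_1,\dots,e_{K+2}$, write $\alpha_i=\langle e_i,x'\rangle$ and $\beta_i=\langle e_i,x''\rangle$, and set $\ell=\rho/\sqrt{K+2}$. Let $V$ be the affine space defined by

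$$\alpha_1+\beta_1=\ell,\qquad\alpha_{i+1}+\beta_{i+1}=\alpha_i-\beta_i\quad(1\le i\le K+1).$$

The normals of these equations are mutually orthogonal. Take

$$x_0=\tfrac\ell2(e_1,e_1)=P_V(0),\qquad x_*=\Big(\ell\sum_ie_i,\,0\Big),\qquad C=V\cap B_\rho[x_0].$$

Then $\|x_*-x_0\|\le\|x_*\|=\rho$ and $P_C=P_{B_\rho[x_0]}\circ P_V$.

Fix $e_1$ in advance, and regard the output as call number $K+1$. At call $j$, choose $e_{j+1}$ orthogonal to $e_1,\dots,e_j$ and to both halves of the first $j$ points. The $j$th point satisfies all equations with index $i\ge j+1$. Its projection therefore depends only on $e_1,\dots,e_{j+1}$, and the construction is consistent.

The output has $\alpha_{K+2}=\beta_{K+2}=0$. If it belongs to $V$, summing the equations gives $2\sum_i\beta_i=\ell$. Hence $\|x''\|\ge\ell/(2\sqrt{K+2})=\rho/(2K+4)$.

(ii) For orthonormal $e_0,\dots,e_K$ and a unit vector $e_*$, let $C$ be the convex hull of

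$$x_0=(0,\rho e_0),\quad(0,\Delta e_1),\ \dots,\ (0,\Delta e_K),\quad x_*=(\rho e_*,0).$$

The oracle returns the first minimizer in this list. Fix $e_0$ in advance. At call $j$, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to the second halves of the first $j$ directions. At the end, choose $e_*$ orthogonal to the first halves of all directions and of the output.

The $j$th linear form vanishes at $(0,\Delta e_j)$ and at all later vertices. Its answer therefore depends only on $e_0,\dots,e_j$. If the output belongs to $C$, it gives weight zero to $x_*$. Either $x_0$ has weight at least $1/2$, and then $\|x''\|\ge\rho/2$, or the other $K$ vertices have total weight at least $1/2$, and then $\|x''\|\ge\Delta/(2\sqrt K)$. □

We also need a simple observation. If $\operatorname{diam}C\le D$ and $x$ minimizes $\langle x_0-y,\cdot\rangle$ over $C$, then

$$\langle y-x,z-x\rangle\le\langle x_0-x,z-x\rangle\le D^2\qquad\forall z\in C. \tag{11}$$

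So one linear minimization yields a $D^2$-projection of $y$.

*Proof of Theorem 2* (i) Let $\rho=R/2$, $\beta=\sup|\chi'|$ and $\mu=21\beta^2\varepsilon\delta/\rho^2$. On $\mathbb R^{3K}\times\mathbb R$, take $C=B_\rho[0]\times\{0\}$, $x_0=0$ and

$$f(x,\xi)=\Big(\mu H(x),\ \frac\varepsilon\delta\xi-3\varepsilon+3\varepsilon\chi\Big(\frac{3\langle\bar e,x\rangle}\rho\Big)\Big).$$

The second component is $(9\beta\varepsilon/\rho)$-Lipschitz in $x$. Since $(9\beta\varepsilon/\rho)^2<4\mu\varepsilon/\delta$, the mapping $f$ is monotone. By Lemma 7, $(\bar x,0)\in C$ is a zero of $f$, and

$$\|f^{(p)}\|\le\kappa_p\frac{\varepsilon\delta K^{(3p-1)/2}}{R^{p+1}}+\kappa_p\frac\varepsilon{R^p},$$

with an additional term $\varepsilon/\delta$ if $p=1$. Choose $K=\lfloor(LR^{p+1}/(3\kappa_p\varepsilon\delta))^{2/(3p-1)}\rfloor$. For small $c_p$, we have $K\ge1$ and each term is at most $L/3$. Thus (A1) and (A2) hold.

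Suppose that fewer than $K$ evaluations are used. By Lemma 7, we may arrange that the first block of the returned point $y$ is orthogonal to $\bar e$. Since $d(y,C)\le\delta$, the last component of $f(y)$ is at most $-2\varepsilon$. This contradicts $\|f(y)\|\le\varepsilon$.

(ii) Take $f(x',x'')=(0,(\varepsilon/\delta)x'')$, which satisfies (A1). Every $(\delta,\varepsilon)$-solution $(x,y)$ has $\|x''\|\le2\delta$. Suppose that $K$ calls always suffice.

Exact projections are $\vartheta$-projections. Hence Lemma 8(i), with $\rho=R/2$, gives $K\ge R/(8\delta)-2\ge R/(10\delta)$. This settles the case $\vartheta<\delta R$.

If $\vartheta\ge\delta R$, then $\sqrt\vartheta\ge10\delta$. Apply Lemma 8(ii) with $\Delta=\sqrt\vartheta/2$ and $\rho=\min\{R,\sqrt\vartheta\}/2$, answering each projection by one linear minimization as in (11). Since $\rho/2>2\delta$, we must have $\Delta/(2\sqrt K)\le2\delta$. Thus $K\ge\vartheta/(64\delta^2)$, and the two estimates prove (ii). □

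## 4 Application

In this section $C$ is compact. We first consider the setting that motivated [7,8], in which $C$ is accessed only through linear minimization.

**Corollary 1** *Assume (A1), (A2), $\operatorname{diam}C\le D$, $0<\delta\le R\le D$ and $\varepsilon>0$. A $(\delta,\varepsilon)$-solution of (1) can be computed with the number of evaluations in Theorem 1 and at most $\kappa_pD^2/\delta^2$ linear minimizations. For the parameter ranges of Theorem 2, both counts are optimal up to constants among deterministic methods in unrestricted dimension.*

*Proof* By (11), Theorem 1 applies with $\vartheta=D^2$. The set used in Theorem 2(i) has diameter $R\le D$, so that lower bound remains valid. For the other count, take the mapping $f$ from the proof of Theorem 2(ii). Lemma 8(ii), with $\rho=R/2$ and $\Delta=D/2$, gives $K\ge D^2/(64\delta^2)$. □

**Example 1** The constrained variational inequality problem [3] asks for a solution of the variational inequality of $f$ on a closed convex set $U$ that also belongs to $C$. This is (1) with $F=N_U$. Under the assumptions above, the method finds $y\in U$ with $d(-f(y),N_U(y))\le\varepsilon$ and a point of $C$ within $\delta$ of $y$. It never projects onto $C$ or onto $U\cap C$.

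The same procedure solves the classical variational inequality on $C$, for which $f$ need not vanish at a solution.

**Theorem 3** *Let $f$ be monotone and $L_1$-Lipschitz on $\mathbb R^n$, and let $f^{(p-1)}$ be $L$-Lipschitz, with $L=L_1$ if $p=1$. Let $C$ be compact and convex, $\operatorname{diam}C\le D$, and $x_0\in C$. For $0<\gamma\le L_1D^2$, put*

$$Q=\frac{L_1D^2}\gamma,\qquad E=\min\Big\{Q,\ \Big(\frac{LD^{p+1}}\gamma\Big)^{\frac2{3p-1}}\Big\}.$$

*A point $x\in C$ with $\max_{z\in C}\langle f(x),x-z\rangle\le\gamma$ can be computed with at most $\kappa_p(1+E)$ evaluations and at most $\kappa_p(Q+Q^2\vartheta/D^2)$ $\vartheta$-projections. In particular, $\kappa_pQ$ exact projections or $\kappa_pQ^2$ linear minimizations suffice.*

*Conversely, let $E\ge\kappa_p$. In the worst case, a deterministic method that works in every dimension needs $c_pE$ evaluations, even if $C$ is known. Even if $f$ is known, it needs $c_pQ$ exact projections or $c_pQ^2$ linear minimizations, according to the oracle used for $C$.*

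*Proof* By compactness, there is $x_*\in C$ with $-f(x_*)\in N_C(x_*)$. Set

$$R=2D,\qquad r=\frac D{5Q},\qquad t=\max\Big\{1,\frac{(75p)^2\vartheta}{rR}\Big\}.$$

Take $M=0$, $g(y,u)=(f(y)/L_1,0)$ and $G=G_t$. Then $w_*=(x_*,-f(x_*)/L_1)$ solves (4), and it lies within $R$ of $w_0=(x_0,-f(x_0)/L_1)$.

As in Sect. 3.1, Avg returns $w=(y,u)$ and $h=(h',x-y)=\Gamma_t(w,x)$ with $x\in C$. By (5), $\|x-y\|\le r$ and $\|f(y)/L_1+h'\|\le r$. Hence $\|f(x)/L_1+h'\|\le2r$.

For $z\in C$ we have $G_t(z,0)=0$. The inclusion $h\in G_t^{rR}(w)$ and (3) give

$$-rR\le\langle h,w-(z,0)\rangle=\langle h',x-z\rangle+\|x-y\|^2/t.$$

Consequently,

$$\langle f(x),x-z\rangle\le L_1(2rD+rR+r^2)\le5L_1rD=\gamma.$$

The counts follow from Lemma 6 and (11), on running the procedure with order $p$ or order $1$, whichever attains the minimum in $E$.

For the lower bound on evaluations, take $\rho=D/2$, $C=B_\rho[0]$ and $f=(10\gamma/\rho^2)H$. By Lemma 7, both Lipschitz conditions hold for $K=\lfloor c_pE\rfloor$ when $c_p$ is small. After fewer than $K$ evaluations, the output $x$ can be made orthogonal to $\bar e$. Then

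$$\langle f(x),x-\bar x\rangle\ge(10\gamma/\rho^2)\|x-\bar x\|^2\ge10\gamma/9>\gamma.$$

For the other lower bounds, take a set $C_1$ from Lemma 8 with $\rho=\Delta=D/4$. Put $C=C_1\times B_\rho[0]$ and $f(x',x'',u)=L_1(0,u,-x'')$. Both oracles act separately on the two factors. Testing against the points $(x_*,\tilde u)$ with $\|\tilde u\|\le\rho$ shows that the gap at $(x,u)$ is at least $L_1\rho\|x''\|$. Lemma 8 now gives $K+2\ge Q/32$ for exact projections and $K\ge(Q/32)^2$ for linear minimizations. □

## 5 Conclusions

We have determined, up to constants and in the parameter ranges of Theorem 2, the deterministic dimension-free oracle complexity of monotone constrained generalized equations with feasible inexact projections. One method attains the optimal numbers of evaluations and projections together. The tolerance $\vartheta$ affects only the second count, through the term $\vartheta/\delta^2$, and this remains true when each projection is a single linear minimization.

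The method requires the constants $L$ and $R$, solves its model inclusions exactly, and may evaluate $f$ outside $C$. We have not treated lower bounds for randomized methods, or the variant of Theorem 3 in which $f$ is available only on $C$.
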